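# NECESSARY AND SUFFICIENT CONDITIONS FOR CONSISTENCY IN MONOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

A continuous function $m$, non-decreasing in each coordinate, is observed with independent centered errors along a dense sequence of points in $[0,1]^N$. We ask for which sequences the monotone least squares estimator is uniformly consistent on compact subsets of the open cube. The theorems of Hanson, Pledger and Wright on strong consistency when $N=1$, and on consistency when $N=2$, require every box to receive a positive fraction of the observations.

For $N=1$ we give a necessary and sufficient condition for strong consistency, for each law of identically distributed errors with mean zero. We deduce exact counting conditions for the classes of errors dominated by a variable with a finite $r$th moment, $r\ge1$, or an exponential moment. For $N=2$ and distinct observation points, we give a necessary and sufficient condition for weak consistency over the class of errors with exponential tails.

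*Key words and phrases.* Isotonic regression, consistency, fixed design, counting function, antichain.

## 1. Summary

Write $s\le t$ (respectively $s<t$) for points $t=(t^1,\dots,t^N)$ and $s$ if the inequality holds in every coordinate, and let $[s,t]$ be the corresponding box. Let $\mathcal M$ be the class of continuous non-decreasing functions on $[0,1]^N$. Fix a sequence $t_1,t_2,\dots$, called the *design*, which is **assumed throughout to be dense** in $[0,1]^N$. We observe $Y_i=m(t_i)+e_i$, where $m\in\mathcal M$ and the $e_i$ are independent with mean zero.

Let $\hat m_n$ be any (measurably chosen) non-decreasing function minimizing $\sum_{i\le n}(Y_i-\hat m_n(t_i))^2$. Call it *strongly* (*weakly*) *consistent* if $\sup_J|\hat m_n-m|\to0$ almost surely (in probability) for every compact $J\subset(0,1)^N$. Put
$$N_n(J)=\#\{i\le n:t_i\in J\},\qquad F(y)=\sup_iP\{|e_i|\ge y\}.$$
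We shall refer to the conditions
$$\liminf_n N_n(J)/n>0\quad\text{for every non-degenerate box }J,\tag{1}$$
$$\int_0^\infty y^{r-1}F(y)\,dy<\infty,\tag{2}$$
$$F(y)\le Ce^{-cy}\quad\text{for some }C,c>0.\tag{3}$$

Improving on Brunk [3], Hanson, Pledger and Wright [6, Theorem 1] proved the following for $N=1$ under (2) with $r=1$. The estimator is always weakly consistent, and it is strongly consistent if (1) holds. They showed by example that denseness alone does not give strong consistency. For $N=2$ they assumed both (1) and upper bounds on the number of points in small squares.

Our purpose is to replace these assumptions on the design by exact conditions. Section 2 collects some tools. Sections 3 and 4 treat $N=1$ and $N=2$, each giving an example, the theorems, and then the proofs. Section 5 lists what remains open.

Theorem 1 closes the gap between the one-dimensional theorem of [6] and its counterexample, for every design and every law of identically distributed errors. Theorem 2 does so for the class of errors used in [6], and for smaller classes. It shows that (1) is not necessary, and that $N_n(J)$ may grow arbitrarily slowly on some intervals. Theorem 3 characterizes the planar designs with distinct points that give weak consistency under (3). Theorem 4 is a short complement that answers a question in Section 5 of [6], by raising the exponent $(r-1)/2$ in Theorem 5 there to the best possible value $r-1$.

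Wright [13] and Smythe [11] studied maxima of sums over upper sets in higher dimensions, and Wright [14] treated random designs, including rates of convergence. These laws normalize by $n$, so they give consistency when combined with a condition such as (1). For isotonic distributional regression, Henzi, Ziegel and Gneiting [8] assume a version of (1) and antichains of size at most $n^\gamma$, $\gamma<1$. The uniform rates of Mösching and Dümbgen [10] use a quantitative form of (1). The risk bounds of Han et al. [5] and Baraud [1] concern averaged losses. We know of no earlier exact criterion for designs that violate (1).

The form of Theorem 1 is suggested by Spitzer's series [12]. The counting condition in Theorem 2 is an analogue of that of Jamison, Orey and Pruitt [9] for weighted averages; see also Chen, Zhu and Fang [4].

## 2. Preliminaries

A set $U$ is *upper* if $s\in U$ and $s\le t$ imply $t\in U$. Complements of upper sets are *lower*. For a set $B$ of indices and a set $J$ of points, write
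$$S(B)=\sum_{i\in B}e_i,\qquad S_n(J)=S(\{i\le n:t_i\in J\}).$$
The following property of the estimator is standard.

**LEMMA 1.** *Let $U=\{\hat m_n>\lambda\}$ and $K=\{\hat m_n\le\lambda\}$. For every lower set $L$ and every upper set $V$,*
$$\sum_{i\le n,\ t_i\in U\cap L}(Y_i-\lambda)\ge0,\qquad \sum_{i\le n,\ t_i\in K\cap V}(Y_i-\lambda)\le0 .$$

PROOF. For small $\delta>0$, the function $\hat m_n-\delta1_{U\cap L}$ is non-decreasing on $\{t_1,\dots,t_n\}$. By minimality, the residuals $Y_i-\hat m_n(t_i)$ have a non-negative sum over $U\cap L$. This gives the first inequality. For the second, use $\hat m_n+\delta1_{K\cap V}$. ∎

A *pair* will mean two points $a<b$ of $(0,1)^N$. *Reflection* replaces $t_i$, $e_i$, $m(t)$ by $\mathbf 1-t_i$, $-e_i$, $-m(\mathbf 1-t)$. To prove consistency in either sense, it is enough to prove in that sense that
$$(\hat m_n(a)-m(b))^+\to0\tag{4}$$
for every pair, in both the original and the reflected problem. Indeed, continuity of $m$ then gives convergence at each interior point, and monotonicity together with a finite grid makes the convergence locally uniform.

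If $\hat m_n(a)>m(b)+\varepsilon$, Lemma 1 provides an upper set $U\ni a$ such that
$$S_n(U\cap L)\ge\varepsilon N_n(U\cap L)\quad\text{for every lower set }L\subset[0,b].\tag{5}$$

Finally, put
$$\pi_k(\varepsilon)=\sup_{|B|\le k}P\{S(B)>\varepsilon k\}.$$
Under (3), $Ee^{\theta e_i}\le e^{C'\theta^2}$ for small $\theta$, uniformly in $i$. Hence there is $c=c(\varepsilon,F)>0$ with
$$\pi_k(\varepsilon)\le e^{-ck}.\tag{6}$$

## 3. The case $N=1$

Consider an experimenter who works in rounds, and in round $l$ tries the doses $1/n_l,2/n_l,\dots,1$ in increasing order, where $n_l\to\infty$. During a round, a large error at the latest dose can be offset from the right only by observations from earlier rounds. This should limit how quickly the rounds may grow.

To measure the effect for any design, fix a pair $(a,b)$ and define the *rank* of an observation on arrival by
$$R_i=N_i([t_i,b])\quad\text{if }t_i\le a,\qquad R_i=N_i([a,t_i])\quad\text{if }t_i\ge b .$$
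Let
$$D(k)=\#\{i:t_i\notin(a,b),\ R_i\le k\}.$$
This is finite, because $R_i\ge N_i([a,b])\to\infty$. Repeated observation points are allowed in this section.

**THEOREM 1.** *Let the $e_i$ be independent and identically distributed with mean zero, and let $T_k=e_1+\dots+e_k$. The following are equivalent.*

(i) *$\hat m_n$ is strongly consistent for every $m\in\mathcal M$.*

(ii) *$\hat m_n$ is strongly consistent for some strictly increasing $m\in\mathcal M$.*

(iii) *For every pair $(a,b)$ and every $\varepsilon>0$,*
$$\sum_{i:\,t_i\le a}\frac{P\{T_{R_i}>\varepsilon R_i\}}{R_i}+\sum_{i:\,t_i\ge b}\frac{P\{T_{R_i}<-\varepsilon R_i\}}{R_i}<\infty .\tag{7}$$

In the next theorem the errors need not be identically distributed.

**THEOREM 2.** (a) *Let $r\ge1$. The estimator is strongly consistent for all $m\in\mathcal M$ and all errors satisfying (2) if and only if $D(k)=O(k^r)$ for every pair. If the condition fails, then some symmetric i.i.d. errors with a finite $r$th moment destroy strong consistency for every strictly increasing $m\in\mathcal M$.*

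(b) *The estimator is strongly consistent for all $m\in\mathcal M$ and all errors satisfying (3) if and only if $\log^+D(k)=o(k)$ for every pair. If the condition fails, then every non-degenerate i.i.d. error law destroys strong consistency for every strictly increasing $m\in\mathcal M$.*

Under (1) we have $R_i\ge ci$ for some $c>0$, so $D(k)=O(k)$. Thus Theorem 2 contains the strong consistency theorem of [6]. Now take a design satisfying (1), and after each of its terms insert any finite number of observations at $1/2$. The old ranks do not decrease, and the $h$th new observation has rank at least $h$ whenever its rank is defined. So $D(k)=O(k)$ still holds, although $N_n(J)$ can grow arbitrarily slowly on intervals missing $1/2$.

In the opening example, put $M_l=n_1+\dots+n_l$. For large $l$, all ranks in round $l$ are at least $cM_{l-1}$, and the $\lfloor an_l\rfloor$ doses in $[0,a]$ have rank at most $M_{l-1}+1$. The conditions in (a) and (b) therefore become $n_l=O(M_{l-1}^r)$ and $\log n_l=o(M_{l-1})$.

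PROOF OF THEOREM 1. We need three lemmas. The first two assume only (2) with $r=1$. In this section $j$ always runs through the powers $1,2,4,\dots$ of two.

A *quadrant* of a finite index set $B$ is a set $\{i\in B:i\le n,\ t_i\ge\alpha\}$. Let $Z(B)\ge0$ be the maximum of $S$ over the quadrants of $B$.

**LEMMA 2.** *For each $\varepsilon>0$ there are $C,\delta>0$ such that $P\{Z(B)>\varepsilon k\}\le C\pi_k(\delta)$ for all large $k$ and all $B$ with $|B|\le2k$.*

PROOF. Let $\mu=\sup E|e_i|$, fix an integer $M\ge\max(3,48\mu/\varepsilon)$, and let $k\ge M$. Cut $B$ into $M$ consecutive *strips* of size at most $3k/M$ in order of index. Do the same in order of position, breaking ties arbitrarily. The two partitions form $M^2$ cells.

A quadrant consists of whole cells and of subsets of at most two strips. Hence $Z(B)\le\varepsilon k$ provided that each cell has sum at most $\varepsilon k/(2M^2)$ and each strip $H$ has $\sum_He_i^+\le\varepsilon k/4$.

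By Markov's inequality, the event $\{\sum_He_i^-\le\varepsilon k/8\}$ has probability at least $1/2$. This event and $\{\sum_He_i^+>\varepsilon k/4\}$ are both increasing in the errors. Increasing events in independent variables are non-negatively correlated (Harris [7]), so
$$P\Big\{\sum_He_i^+>\varepsilon k/4\Big\}\le2P\{S(H)>\varepsilon k/8\}.$$
Take $\delta=\varepsilon/(2M^2)$ and $C=M^2+4M$. ∎

**LEMMA 3.** *Fix a pair and let $C_j=\{i:t_i\le a,\ j/2<R_i\le j\}$. If*
$$\sum_j(1+|C_j|/j)\,\pi_j(\varepsilon)<\infty\quad\text{for every }\varepsilon>0,\tag{8}$$
*then (4) holds almost surely for this pair.*

PROOF. Cut $C_j$, in order of index, into consecutive groups of size $j$, the last possibly smaller. For a group $G$ with first index $g$, put
$$G^+=G\cup\{i\in C_j:i<g,\ N_g([t_i,b])\le j\}.$$
The added set has at most $j$ members, as one sees by considering its leftmost point. Thus $|G^+|\le2j$. Fix $\varepsilon>0$. By Lemma 2, (8) and the Borel–Cantelli lemma, almost surely $Z(G)\le\varepsilon j$ and $Z(G^+)\le\varepsilon j$ for all groups of all sufficiently large classes $C_j$.

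Consider such a $j$. Given $n$ and $\alpha\le a$, let $V_j=\{i\in C_j:i\le n,\ t_i\ge\alpha\}$. Let $n_0\le n$ be maximal with $N_{n_0}([\alpha,b])\le j$. Every $i\in C_j$ with $n_0<i\le n$ belongs to $V_j$, since $t_i<\alpha$ would force $R_i>j$.

Let $G$ be the last group whose first index $g$ is at most $n_0$, if there is one. A member $i<g$ of $V_j$ has $N_g([t_i,b])\le N_{n_0}([\alpha,b])\le j$, so it lies in $G^+$. Consequently $V_j$ is a disjoint union of at most one quadrant of a set $G^+$, some full groups of size $j$, and at most one initial segment of a group. Therefore
$$S(V_j)\le\varepsilon(|V_j|+2j).$$

Put $\nu=N_n([\alpha,b])$. The set $V_j$ is empty unless $j<2\nu$. Summing over $j$ gives
$$S_n([\alpha,a])\le9\varepsilon\nu+C(\omega),$$
where $C(\omega)$ is the sum of $|e_i|$ over the finitely many exceptional classes. The strong law for dominated variables [6, Lemma 2] gives $S_n((a,b])=o(N_n((a,b]))$. Since $\nu\ge N_n([a,b])\to\infty$ and $\varepsilon$ is arbitrary,
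$$\limsup_n\ \max_{\alpha\le a}\frac{S_n([\alpha,b])}{N_n([\alpha,b])}\le0\quad\text{a.s.}$$
Now apply (5) with $L=[0,b]$. ∎

**LEMMA 4.** *Let the errors be i.i.d. and put $q_k(\varepsilon)=P\{T_k>\varepsilon k\}$. For each $\varepsilon>0$ there is $k_0$ such that*
$$\pi_l(4\varepsilon)/l\le4q_k(\varepsilon)/k\qquad(k_0\le k\le l).\tag{9}$$
*Moreover, $\sum_kq_k(\varepsilon)/k<\infty$ and $\sum_j\pi_j(\varepsilon)<\infty$.*

PROOF. We have $\max_{h\le k}E|T_h|=E|T_k|=o(k)$. So for large $k$ and all $h\le k$,
$$q_k(\varepsilon)\ge P\{T_h>2\varepsilon k\}\,P\{T_k-T_h\ge-\varepsilon k\}\ge\tfrac12P\{T_h>2\varepsilon k\}.$$
A set of size at most $l$ splits into at most $2l/k$ sets of size at most $k$. If its sum exceeds $4\varepsilon l$, one of these has sum exceeding $2\varepsilon k$. This proves (9).

The convergence of $\sum q_k(\varepsilon)/k$ for centered i.i.d. variables is Spitzer's theorem [12]. Summing (9), with $l=j$, over $j/2<k\le j$ gives the last assertion. ∎

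We return to the theorem. By Lemma 4, convergence of the first series in (7) for all $\varepsilon$ implies (8). The second series does the same for the reflected problem. Thus (iii) implies (i), and (i) trivially implies (ii).

Now let $m$ be strictly increasing and let (iii) fail. By reflection, assume that the first series diverges for some pair and some $\varepsilon$. Put
$$\delta=\varepsilon/4,\qquad \varphi(k)=\sup_{l\ge k}q_l(\varepsilon)/l .$$
Then $\varphi$ decreases to zero. By Lemma 4, $\varphi(k)\le4q_k(\delta)/k$ for large $k$, and $\sum_k\varphi(k)<\infty$. On the other hand, $\sum_{t_i\le a}\varphi(R_i)=\infty$.

This divergence persists on one interval of any finite partition of $[0,a]$. It also persists when $b$ is decreased, since that decreases the ranks. After changing the pair, we therefore have an interval $J=[a',a]$ with
$$m(b)-m(a')\le\delta/8,\qquad\sum_{t_i\in J}\varphi(R_i)=\infty .$$

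*Construction of disjoint blocks.* Let $G_k=\{i:t_i\in J,\ R_i\le k\}$. For $\alpha\in J$, let $V_\alpha(k)$ consist of the first $k$ indices with $t_i\in[\alpha,b]$. Fix $j\ge2$ and put $H_\alpha=V_\alpha(2j)\setminus V_\alpha(j)$.

Suppose $\alpha\le\beta$ and $l\in H_\alpha\cap H_\beta$. Since $N_l([\beta,b])>j$, every $i\in G_j$ with $t_i\le\beta$ has $i<l$. Since $N_l([\alpha,b])\le2j$, fewer than $2j$ members of $G_j$ have positions in $[\alpha,\beta]$. Hence, listing $G_j$ by position and taking every $2j$th position starting with the first, we obtain at least $|G_j|/(2j)$ disjoint sets $H_\alpha$.

Treat $j=2,4,\dots$ in turn. Call $i$ *free* if $t_i\in J$ and $i$ belongs to no block chosen so far. From each of the disjoint sets $H_\alpha$ that has at least $j/2$ free indices, choose $j/2$ of them as a *block*.

After stage $j$, each of these $H_\alpha$ has at least $j/2$ members that either lie in blocks or have positions in $(a,b]$. Members of the second kind are among the first $2j$ indices with positions in $(a,b]$. So the blocks chosen up to stage $j$ have total size at least $|G_j|/4-2j$. Taking $k<j\le2k$, we get
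$$|G_k|\le4\sum_{B:\,|B|\le k}|B|+16k\qquad(k\ge1),$$
where the sum is over blocks. Multiply by $\varphi(k)-\varphi(k+1)$ and sum over $k$:
$$\infty=\sum_{t_i\in J}\varphi(R_i)\le4\sum_B|B|\varphi(|B|)+16\sum_k\varphi(k).$$
There are finitely many blocks of each size. It follows that the independent events $E_B=\{S(B)>\delta|B|\}$ satisfy $\sum_BP(E_B)=\infty$. Also $P(E_B)\to0$ as $|B|\to\infty$.

*Effect of a block on the estimator.* Put $\lambda=(m(a)+m(b))/2$. Let $B$ be a block of size $k$ taken from $H_\alpha$, and let $n=n_B$ be the last index of $V_\alpha(4k)$. Let $E_B'$ be the event that
$$\sum_{i\le n,\ \alpha\le t_i\le v}(Y_i-\lambda)-S(B)\ge-\delta k\quad\text{for all }v\ge a .$$
It does not involve the errors in $B$, so it is independent of $E_B$. The left side has three parts.

- The means $m(t_i)-\lambda$ with $t_i\le b$ contribute at least $-\delta k/2$.
- The errors with $t_i\le b$ and $i\notin B$ contribute a partial sum of a centered random walk with at most $4k$ steps. This is $o_P(k)$, uniformly in $v$.
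- The terms with $t_i>b$ dominate a partial sum of a random walk with fixed drift $m(b)-\lambda>0$. The overall minimum of that walk is almost surely finite.

Thus $P(E_B')\ge3/4$ for all large blocks. On $E_B\cap E_B'$, the sum of $Y_i-\lambda$ over $[\alpha,v]$ is positive for every $v\ge a$. Lemma 1, with $V=[\alpha,1]$, then gives $\hat m_{n_B}(a)>\lambda$.

For any large $k_1$, choose finitely many blocks of size at least $k_1$ with $\sigma=\sum P(E_B)\in[1/4,1/2]$. Bonferroni's inequality gives
$$P\Big(\bigcup_B(E_B\cap E_B')\Big)\ge\tfrac34\sigma-\tfrac12\sigma^2\ge\tfrac18 .$$
Since $n_B\ge k_1$, we conclude that $P\{\hat m_n(a)>\lambda\text{ infinitely often}\}\ge1/8$. As $\lambda>m(a)$, (ii) fails. ∎

PROOF OF THEOREM 2. (a) Suppose $D(k)=O(k^r)$ for every pair. By Lemma 3 and reflection, it suffices to show that $\sum_jj^{r-1}\pi_j(\varepsilon)<\infty$ for $0<\varepsilon\le1$. We use the usual Fuk–Nagaev truncation.

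Let $\xi\ge0$ have tail $P\{\xi>y\}=F(y+)$. Then $\xi$ stochastically dominates each $|e_i|$, and $E\xi^r<\infty$. Put $\theta_j=E\min(\xi,j)^2/j$. Given $p\ge1$, truncate the errors at $\eta j$, where $\eta=\varepsilon/(4p)$. For large $j$, the truncated means are at most $\varepsilon/2$ in absolute value.

Bennett's inequality [2] says that a sum of independent centered variables, each at most $\beta$ and with total variance at most $v$, exceeds $x$ with probability at most $(ev/(\beta x))^{x/\beta}$. With $\beta=2\eta j$, $x=\varepsilon j/2$ and $v=j^2\theta_j$, this gives
$$\pi_j(\varepsilon)\le jP\{\xi>\eta j\}+(C\theta_j)^p .$$
Now $\sum_jj^rP\{\xi>\eta j\}<\infty$. If $r=1$, take $p=1$ and use $\sum_j\theta_j\le4E\xi$. If $r>1$, use $\theta_j=O(j^{1-\min(r,2)})$ and take $p$ large.

Conversely, suppose $D(k_l)\ge4^lk_l^r$ for some pair and some $k_1<k_2<\cdots$. Take symmetric i.i.d. errors with $P\{|e_1|=2k_l\}=2^{-l}k_l^{-r}$ and the remaining mass at zero. Then $E|e_1|^r<\infty$. The series $\sum_iP\{|e_1|>R_i\}$ is at least $2^l$ for every $l$, so it diverges. By Lévy's inequality, for large $k$,
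$$P\{\pm T_k>k\}\ge\tfrac14P\{\max_{i\le k}|e_i|>k\}\ge\tfrac18kP\{|e_1|>k\}.$$
Hence (7) fails with $\varepsilon=1$, and Theorem 1 applies.

(b) Sufficiency follows from (6) and Lemma 3. Suppose instead that $D(k)\ge e^{ck}$ for some $c>0$ and infinitely many $k$. For a non-degenerate centered law, choose $\delta,p>0$ with $P\{\pm e_1\ge\delta\}\ge p$. Prescribe the first $\lceil2\varepsilon h/\delta\rceil$ errors in this way and apply the weak law to the rest. For a small fixed $\varepsilon$ and all large $h$, this gives
$$P\{\pm T_h>\varepsilon h\}\ge\tfrac12p^{\lceil2\varepsilon h/\delta\rceil}\ge e^{-ch/2}.$$
So the left side of (7) is at least $(D(k)-O(1))e^{-ck/2}/k$, which is unbounded. ∎

## 4. The case $N=2$

Let the two coordinates be dose and length of exposure, and suppose a well-spread design is supplemented by extra trials. These might lie on the diagonal, where both variables increase together. Or they might lie on a segment along which one variable is traded against the other. The two choices turn out to have very different effects.

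An *antichain* is a set of pairwise incomparable points. Let $A^\uparrow$ be the smallest upper set containing $A$. For a pair $(a,b)$ define
$$\kappa_n(a,b)=\max_A\ \min_{a\le u\le b}\ \frac{|A\cap[0,u]|}{N_n(A^\uparrow\cap[0,u])},\tag{10}$$
where $A$ ranges over the antichains in $\{t_1,\dots,t_n\}$, and $0/0=0$. Let $w_n(b)$ be the largest size of such an antichain inside $[0,b]$.

**THEOREM 3.** *Let $N=2$ and let the $t_i$ be distinct. The estimator is weakly consistent for all $m\in\mathcal M$ and all errors satisfying (3) if and only if $\kappa_n(a,b)\to0$ for every pair, both for the design and for its reflection. If the condition fails, weak consistency fails for some $m\in\mathcal M$ and some errors with $|e_i|\le1$.*

The next theorem holds for any $N$ and allows repeated points.

**THEOREM 4.** *Assume (1), and assume that $w_n(b)=o(n)$ for all $b\in(0,1)^N$, both for the design and for its reflection. For $m\in\mathcal M$, compact $J\subset(0,1)^N$ and $\varepsilon>0$, let $\rho_n=P\{\sup_J|\hat m_n-m|\ge\varepsilon\}$. If $y^rF(y)\to0$ with $r>1$, then $n^{r-1}\rho_n\to0$, and the exponent $r-1$ cannot be increased. Under (3), $\rho_n$ tends to zero geometrically.*

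Each of the conditions (25) and (27) of [6] implies $w_n(b)=o(n)$, because an antichain meets only $O(k)$ squares of a $k\times k$ grid. Directly from (10),
$$w_n(a)/n\le\kappa_n(a,b)\le w_n(b)/N_n([a,b]).\tag{11}$$
So under (1), the design conditions of Theorems 3 and 4 coincide.

For the opening example, take all points distinct, and let the well-spread design satisfy (1) and have largest antichain $o(n)$. By (11), any number of extra trials may be inserted on the diagonal. Extra trials on the segment from $(1/3,2/3)$ to $(2/3,1/3)$ preserve the condition of Theorem 3 exactly when their proportion tends to zero.

PROOF OF THEOREM 3. We identify observation points with their indices.

*Necessity.* By reflection, suppose that $\kappa_n(a,b)\ge c>0$ for infinitely many $n$. Fix an observation point $a'$ with $a<a'<b$. Among those $n$, choose $n_1<n_2<\cdots$ with $n_{l-1}=o(N_{n_l}([a,a']))$, and put $n_0=0$. Let $A_l$ attain the maximum in (10) at $n=n_l$.

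If $n_{l-1}<i\le n_l$ and $t_i\in A_l$, let $e_i$ be a random sign. Let all other errors be zero. Choose $m\in\mathcal M$ with $m=0$ on $[0,a']$ and $m\ge2$ outside $[0,b]$.

Write $n=n_l$ and $A=A_l$, and order $A$ by first coordinate. Since $A$ meets $[0,a]$, we have $|A\cap[0,a']|\ge cN_n([a,a'])$. At most $h$ intervals of $A$ of length $h$ contain a given point. So by Hoeffding's inequality, with probability tending to one, every interval $I\supset A\cap[0,a']$ of $A$ has at least $|I|/3$ errors equal to $+1$. Work on this event.

Put $\lambda=\hat m_n(a')$ and suppose $\lambda<1$. Let $K$ be the set of points among $t_1,\dots,t_n$ where $\hat m_n\le\lambda$. Since $Y_i\ge1$ outside $[0,b]$, Lemma 1 gives $K\subset[0,b]$. Join comparable points of $K\cap A^\uparrow$ by edges, and let $W$ be the component containing $a'$. Let $u\in[a',b]$ be the coordinatewise maximum of $W$.

For $w\in W$, the set $A\cap[0,w]$ is a nonempty interval of $A$ contained in $W$. Its right end is determined by $w^1$, and its left end by $w^2$. Comparable points give nested intervals, so the union of all these intervals is an interval. That union contains both ends of $I=A\cap[0,u]$. Hence $W\cap A=I$.

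Delete from $W$ the points of $A$ whose error is $-1$. Only minimal points are deleted, so the remaining set $W'$ is the intersection of $K$ with an upper set. For large $l$, Lemma 1 gives
$$\lambda|W'|\ge\sum_{t_i\in W'}Y_i\ge|I|/3-n_{l-1}\ge|I|/4 .$$
By (10), $|W'|\le|I|/c$, so $\lambda\ge c/4$. Thus $P\{\hat m_{n_l}(a')\ge c/4\}\to1$, whereas $m(a')=0$.

*Sufficiency.* Fix a pair and $\varepsilon>0$, and put $d=(a+b)/2$. Call an upper set $U\ni a$ *bad* if it satisfies (5) and
$$S_n(U\cap[0,(a^1,d^2)])\le S_n(U\cap[0,(d^1,a^2)]).\tag{12}$$
The hypothesis is symmetric in the two coordinates. So (4) will follow once we show that, with probability tending to one, there is no bad set. We shall use the hypothesis for the pair $a'=(d^1,a^2)$, $b'=(b^1,d^2)$.

List the points among $t_1,\dots,t_n$ that lie in $[0,b']$ lexicographically, as $p_1,\dots,p_M$. Put $P_h=\{p_1,\dots,p_h\}$, and let $h_0$ be the number of these points with first coordinate at most $d^1$. Call a point of $P_M$ *low* if its second coordinate is at most $a^2$, and *high* otherwise. Let $g(k)$ be the least $g\in[0,h_0]$ such that $P_{h_0}\setminus P_g$ has at most $k$ high points. For an antichain $X$ of low points, put
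$$c_X(h)=|X\cap P_h|,\qquad v_X(h)=|(X^\uparrow\setminus X)\cap P_h| .$$

For an upper set $U\ni a$, let $f(h)=|U\cap P_h|$. Note that $f(h_0)\ge k_n$, where $k_n=N_n([a,d])\to\infty$. Let $A$ be the set of maximal elements among the low points outside $U$. Given integers $h_0\le h_1\le\cdots\le M$, write
$$f_l=f(h_l),\qquad A^{(l)}=A\setminus P_{g(f_l)},\qquad A^*=A\setminus P_{h_0}.$$
Every low point of $A^\uparrow\setminus A$ is in $U$, and so is every high point outside $P_{h_0}$. Therefore
$$v_{A^*}(h)\le f(h),\qquad v_{A^{(l)}}(h)\le f_l+f(h)\qquad(h\ge h_0).\tag{13}$$

The two lemmas below concern the property
$$c_{A^{(l)}}(h_l)\ge\gamma f_l\quad\text{for every }l\ge0\text{ with }f_l\ge2^l.\tag{14}$$
The first shows that bad sets have this property. Its encoding argument is the one familiar from counting lattice animals.

**LEMMA 5.** *There is $\gamma\in(0,1)$, depending only on $\varepsilon$ and $F$, with the following property. For any non-random choice of $h_1,h_2,\dots$, possibly depending on $n$, the probability that some bad set violates (14) tends to zero.*

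PROOF. Let $U$ be bad and $h\ge h_0$. Let $V_h$ be the set of low points of $U\cap P_h$. Let $Q_h\subset U$ be the non-random set of high points of $P_h$ with first coordinate greater than $a^1$.

The remaining points of $U\cap P_h$ are those in $[0,(a^1,d^2)]\setminus[0,a]$. Their errors sum to at most $S(V_{h_0})$, by (12) and the inequality $S_n(U\cap[0,a])\ge0$. Applying (5) to the lower set generated by $P_h$, we get
$$\varepsilon f(h)\le S(V_h)+S(V_{h_0})+S(Q_h).\tag{15}$$

Suppose (14) fails at $l$. Put $k=f_l$ and let $h\in\{h_0,h_l\}$. The set $V_h$ misses $P_{g(k)}$: a low point there lies below more than $k$ high points of $P_{h_0}$, while $f(h_0)\le k$.

Visit the low points of $P_h\setminus P_{g(k)}$ in decreasing order of second coordinate, breaking ties by decreasing first coordinate. Skip a point if it lies below a previously rejected point. Otherwise accept it if it is in $U$, and reject it if not. Stop as soon as all of $V_h$ has been accepted. For given $h$ and $k$, the string of acceptances and rejections determines $V_h$.

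Every rejected point $p$ belongs to $A$. To see this, suppose that $p'\ge p$ is a different low point outside $U$. If $p'\in P_h$, it was visited earlier and was rejected or skipped, so $p$ would have been skipped. If $p'\notin P_h$, the last accepted point $z$ satisfies $z^1\le p'^1$ and $z^2\le p^2\le p'^2$, so $p'\in U$. Both cases are impossible.

Thus the string has at most $k$ acceptances and fewer than $\gamma k$ rejections. So $V_h$ belongs to a non-random family of at most $(k+1)^2\binom{k+\lfloor\gamma k\rfloor}{k}$ sets, each of size at most $k$.

Take $c$ from (6) for $\varepsilon/4$, and choose $\gamma$ so that the binomial coefficient is at most $e^{ck/2}$ for all $k$. By (15), one of $V_{h_l}$, $V_{h_0}$, $Q_{h_l}$ has sum at least $\varepsilon k/3$, and each has size at most $k$. Since $l\le\log_2k$, the probability in question is at most
$$\sum_{k\ge k_n}3(1+\log_2k)(k+1)^2e^{-ck/2}\to0 .\qquad∎$$

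**LEMMA 6.** *Let $\gamma\in(0,1)$, $\Lambda=64/\gamma$ and $\eta=\gamma/(16\Lambda)$. Suppose $k_n\ge1$ and $\kappa_n(a',b')<\eta/(1+\eta)$. Then there are non-random $h_1,h_2,\dots$ for which no upper set $U\ni a$ satisfies (14).*

PROOF. Say that an antichain $X$ of low points *passes* $h$ if $c_X(g)>\eta v_X(g)$ for all $h_0\le g\le h$. For $u\in[a',b']$, let $h$ count the points of $P_M$ with first coordinate at most $u^1$. The ratio in (10), for the antichain $X$, is then at least $c_X(h)/(c_X(h)+v_X(h))$. Hence no antichain passes $M$.

For $l\ge1$, let $h_l$ be the least $h\ge h_0$ such that no antichain $X$ passes $h$ with $v_X(h)\le2^{l+2}$. Then $h_0\le h_1\le\cdots\le M$.

Suppose $U$ satisfies (14), and let $s\ge1$ be the first index with $f_s<2^s$. We shall build an antichain that contradicts the definition of $h_s$. Let $i$ be the last index below $s$ for which at least one of
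$$\text{(A)}\quad c_{A^{(i)}}(h_0)\ge\gamma f_i/2,\qquad\qquad\text{(B)}\quad f_i\ge\Lambda2^i$$
holds. Such an index exists, since (A) holds at $0$.

By (14), $c_{A^*}(h_l)\ge\gamma f_l/2$ for every $l<s$ at which (A) fails. Put $X=A^{(i)}$ if (A) holds at $i$, and $X=A^*$ otherwise. In both cases $X\supset A^*$, and $c_X(h_l)\ge\gamma f_l/2$ for $i\le l<s$. Also, $f_l<\Lambda2^l\le2\Lambda f_{l-1}$ for $i<l\le s$. By monotonicity of $c_X$ and $f$,
$$c_X(h)\ge\gamma f(h)/(4\Lambda)=4\eta f(h)\qquad(h_i\le h\le h_s).\tag{16}$$

*Case 1: (A) holds at $i$.* For $h_0\le h\le h_s$, (A) and (16) give $c_X(h)\ge4\eta\max(f_i,f(h))$. By (13), $v_X(h)\le2\max(f_i,f(h))$. So $X$ passes $h_s$ with $v_X(h_s)<2^{s+1}$, a contradiction.

*Case 2: (A) fails at $i$.* Then $i\ge1$, (B) holds, and $X=A^*$. Write $c=c_X$ and $v=v_X$, so that $v\le f$. Since $c(h_i)>0=c(h_0)$, we have $h_i>h_0$. Hence some antichain $W$ passes $h_i-1$ with $v_W(h_i-1)\le2^{i+2}$. We shall follow $W$ and then switch to $X$.

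On $[h_0,h_i]$ consider $\zeta(h)=c(h)-\gamma v(h)/4$. It starts at $0$ and ends at a value at least $c(h_i)/2$. It increases only at members of $X$, and then by one.

For each integer $z$ with $0\le z<c(h_i)/4$, let $g_z$ be the last $h\in[h_0,h_i]$ with $\zeta(h)\le z$. The points $p_{g_z+1}$ are distinct members of $X\cap P_{h_i}$. Their number is at least
$$c(h_i)/4\ge\gamma\Lambda2^i/8=2^{i+3}>v_W(h_i-1)+1 .$$
So for some $g=g_z$, the point $p=p_{g+1}$ is not in $W^\uparrow\setminus W$. Put
$$W'=(W\cap P_g)\cup(X\setminus P_g).$$

Each $w\in W\cap P_g$ precedes $p$ lexicographically and is not below $p$. Thus $w^1<p^1$ and $w^2>p^2$. It follows that $W'$ is an antichain. It also follows that any point of $P_M\setminus P_g$ above such a $w$ lies above $p$ and differs from it. The counts for $W'$ therefore agree with those for $W$ up to $g$, and for $h>g$,
$$c_{W'}(h)=c_W(g)+c(h)-c(g),\qquad v_{W'}(h)\le v_W(g)+v(h)-v(g).$$

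For $g<h\le h_i$ we have $\zeta(h)>\zeta(g)$, so $c(h)-c(g)\ge\eta(v(h)-v(g))$. Moreover,
$$c(h_i)-c(g)\ge\zeta(h_i)-\zeta(g)\ge c(h_i)/4 .$$
For $h_i\le h\le h_s$, this and (16) give $c(h)-c(g)\ge c(h)/4\ge\eta v(h)$. Since $W$ passes $g$, the antichain $W'$ passes $h_s$. Finally, $v_{W'}(h_s)\le2^{i+2}+f_s<2^{s+2}$, again a contradiction. ∎

Take $\gamma$ from Lemma 5 and, for large $n$, take the $h_l$ from Lemma 6. Then every bad set violates (14), so the probability that a bad set exists tends to zero. This proves (4) in probability, and reflection completes the proof of Theorem 3. ∎

PROOF OF THEOREM 4. By (1), (5), reflection and a finite grid, it suffices to bound
$$P\{\max_US_n(U\cap[0,b])\ge\delta n\}$$
for fixed $b$ and $\delta>0$, where $U$ ranges over upper sets. The observation points in $U\cap[0,b]$ are determined by the minimal ones among them. So the maximum involves at most $\sum_{h\le w_n(b)}\binom nh=e^{o(n)}$ different sums. Under (3), a union bound and (6) finish the proof.

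For polynomial tails, write $e_i=e_i'+e_i''$, where $e_i'$ is the centered truncation of $e_i$ at a fixed level. Choose the level so that $\sup_iE|e_i''|\le\delta/4$. By Hoeffding's inequality and a union bound, the maximum formed from the $e_i'$ exceeds $\delta n/2$ with geometrically small probability. The maximum formed from the $e_i''$ is at most $\sum_{i\le n}|e_i''|$.

Lemma 4 of [6], a form of the Baum–Katz theorem, states that independent centered variables with tails uniformly $o(y^{-r})$, $r>1$, have averages exceeding a fixed positive level with probability $o(n^{1-r})$. Applying it to $|e_i''|-E|e_i''|$ gives the asserted rate.

For sharpness, take i.i.d. errors, a point $a\in J$, and a large constant $C$. For $i\le n$ with $t_i\le a$, the events
$$\Big\{e_i>Cn,\ \sum_{l\le n,\,l\ne i}|e_l|\le2nE|e_1|\Big\}$$
are disjoint, and each has probability at least $P\{e_1>Cn\}/2$. By Lemma 1, with $V$ the whole cube, each forces $\hat m_n(a)>m(a)+\varepsilon$. By (1), $\rho_n\ge c\,nP\{e_1>Cn\}$ for large $n$. A tail of order $y^{-r}/\log y$ now rules out every exponent greater than $r-1$. ∎

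## 5. Concluding remarks

Theorem 1 decides strong consistency for each i.i.d. error law separately. Theorem 3 concerns a whole class of errors, and its counterexamples are not identically distributed. We do not know the exact planar condition for one fixed law, such as the normal.

Without (1), we have also not characterized strong consistency in the plane, or weak consistency there under a first moment alone or with repeated points. Lemma 5 uses exponential tails and counts each point as one observation.

Both halves of Theorem 3 use the fact that a planar antichain is linearly ordered by its first coordinate. This gives the intervals in the proof of necessity and allows the switch between antichains in Lemma 6. It remains open what should replace (10) when $N\ge3$.
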